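# Larger Neighborhoods Can Destabilize Scalable Reinforcement Learning for Network LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsson, Zhang, Tegling and Li showed that individual Q-functions in network LQR are well approximated on $\kappa$-neighborhoods. They proposed an off-policy actor-critic algorithm based on this fact and left its convergence and stability open. We show that both can fail. We construct networks of $N$ agents with nearest-neighbor dynamics on the eight-neighbor torus grid, together with a stabilizing initial controller, and consider all sufficiently large $\kappa\le N^{1/3}/3$. At the optimal controller the truncation error is $O(0.025^\kappa)$, but the error of the learned critic exceeds $1.8^\kappa$ with unlimited data. For all but countably many small step sizes, with $\kappa$ above a constant depending on the step size, the algorithm with unlimited data produces a destabilizing controller. With the exact truncated Q-functions it comes exponentially close to the optimum. We also find a sharp threshold on the mismatch between the data and the evaluated controller. Below it, on every network, the infinite-data critic is within a dimension-free factor of the truncation error.

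## I. INTRODUCTION

Spatial decay is the usual justification for controlling a large network with local information. Under suitable stability assumptions, the optimal linear quadratic regulator (LQR) of a locally coupled network is close to a local controller [2], [3]. Olsson, Zhang, Tegling and Li [1] proved a corresponding result for each agent's Q-function: restricting it to a $\kappa$-neighborhood causes an error exponentially small in $\kappa$. Their algorithm learns these restrictions with a local version of least-squares temporal difference learning (LSTDQ), reusing one trajectory collected under the initial controller. They name its convergence, the stability of its controllers and its sample complexity as open questions.

Related guarantees suggest positive answers. Centralized off-policy LSTDQ has polynomial sample complexity for LQR [4]. Localized actor-critic methods have been analyzed for finite networked models [5], [6]. A recent analysis covers continuous models, assuming fresh on-policy samples and a well-conditioned temporal difference matrix [7]. None of these results treats a local LQR critic with reused data.

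Off-policy evaluation with function approximation is known to be fragile. Its fixed point can be arbitrarily inaccurate [8], and its optimal approximation factor in finite discounted models is determined in [9]. Errors can also grow geometrically along a chain of states [10]. These lower bounds design the features and the sampling distribution. In [1] both are prescribed: the features are all local quadratics, the data are well-conditioned Gaussians, and increasing $\kappa$ drives the misspecification to zero. The question is whether a large enough neighborhood then makes the method safe.

**Contributions.** We answer this negatively on an explicit family of nearest-neighbor networks, for $\kappa$ between a constant and $N^{1/3}/3$. In Section III we show that the infinite-data critic has an error growing exponentially in $\kappa$, and we locate the sharp mismatch threshold beyond which this can occur. We also bound the error of the unprojected estimate from below at every trajectory length that is at least twice the number of parameters. In Section IV we follow the infinite-data algorithm from its initial controller and prove that it destabilizes the network for all but countably many small step sizes.

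The construction combines two known effects. Replayed data describe other agents' old policies [11], and a chain can amplify errors geometrically [10]. The new point is that the *boundary of the neighborhood* forms such a chain, whose length grows with $\kappa$, although the true closed loop is a strict contraction.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c$, and those in $O(\cdot)$, are independent of $N$ and $\kappa$ and may change between occurrences. Throughout, $n=\kappa-1$.

## II. PRELIMINARIES & PROBLEM SETUP

### A. Network LQR and Individual Q-functions

We use the model of [1]. There are $N$ agents on a graph, and $\mathcal N_i^\kappa=\{j:\operatorname{dist}(i,j)<\kappa\}$. Each agent owns some coordinates of the state and input of
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\sim\mathcal N(0,\sigma_w^2I).$$
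Put $z=(x,u)$. Agent $i$ pays $z^\top C_iz$, where $C_i\succeq0$ involves only its own coordinates. The long-run average total cost of $u=Kx$ is $J(K)$.

For a stabilizing $K$, let
$$G=\begin{pmatrix}I\\K\end{pmatrix},\qquad F=G\,(A\;\;B).$$
The individual Q-function is represented by the solution of $H_i=C_i+F^\top H_iF$.

Let $\mathcal I$ be the set of coordinates of $z$ owned by $\mathcal N_i^\kappa$, and let $d=|\mathcal I|$. A symmetric matrix is *local* if it vanishes outside $\mathcal I\times\mathcal I$. The truncation $H_i^\kappa$ is the local part of $H_i$.

### B. The Truncated Critic and the Actor

The data are one trajectory of length $T_c$ under $u=K_0x+\eta$, where $K_0$ is stabilizing and $\eta\sim\mathcal N(0,\sigma_\eta^2I)$. We take $\sigma_w,\sigma_\eta>0$ and the trajectory stationary, and write $\Sigma\succ0$ for the covariance of $z_t$.

Put $z_t'=Gx(t+1)$, and let $\Phi_t$ be the local part of $z_tz_t^\top-z_t'z_t'^\top+\sigma_w^2GG^\top$. The critic [1, (5)] finds a local $X$ such that
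$$\frac1{T_c}\sum_{t=1}^{T_c}(z_t^\top Yz_t)\big(\operatorname{tr}(\Phi_tX)-z_t^\top C_iz_t\big)=0\quad\text{for all local }Y,\tag{1}$$
using a pseudo-inverse if necessary. (We restrict the identity block in [1, (5e)] to the neighborhood, as its dimensions require.) The output $\widehat H_i$ is the Frobenius projection of $X$ onto the positive semidefinite cone.

With $\widehat H=\sum_i\widehat H_i$, the actor performs
$$K\leftarrow K-2\alpha\big(\widehat H_{12}^\top+\widehat H_{22}K\big)\widehat\Sigma_K\tag{2}$$
on the blocks joining agents at distance less than $\kappa$. Here $\widehat\Sigma_K$ is the average of $xx^\top$ over a fresh rollout of $K$ of length $T_a$, whose initial state is bounded in probability. Algorithm 3 of [1] alternates (1) and (2), starting at $K_0$.

The *population equation* is (1) with the average replaced by its expectation. A *population run* uses this equation and replaces $\widehat\Sigma_K$ by the stationary state covariance $\Sigma_K$. It continues as long as the current gain is stabilizing and every population equation has a unique solution.

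**Problem Statement.** Does the exponential bound on $H_i-H_i^\kappa$ in [1, Corollary 4] extend to $H_i-\widehat H_i$? Do large $\kappa$, long trajectories and a small step size ensure stability and near-optimality?

## III. ACCURACY OF THE TRUNCATED CRITIC

### A. Small Mismatch

We first identify what the critic computes. Let $D$ be $(\Sigma_{\mathcal I\mathcal I})^{-1}$ padded with zeros, and let $\Gamma=\Sigma-\Sigma D\Sigma\succeq0$.

**Lemma 1.** *The population equation is equivalent to $X=C_i+\Pi(F^\top XF)$, where*
$$\Pi(Z)=D\Sigma Z\Sigma D+\frac{\operatorname{tr}(Z\Gamma)}{d+2}\,D.\tag{3}$$
*The map $\Pi$ fixes every local matrix.*

Define the mismatch $\nu=\|\Sigma^{-1/2}F\Sigma^{1/2}\|$, and let $\|Z\|_*$ be the nuclear norm of $\Sigma^{1/2}Z\Sigma^{1/2}$.

**Theorem 2.** *If $\nu<1$, then on every network and for every $i$ and $\kappa$, the population equation has a unique solution, and*
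$$\|\widehat H_i-H_i\|_*\le\frac{2}{1-\nu^2}\,\|H_i-H_i^\kappa\|_*.$$
*If $K=K_0$, then $\nu^2\le1-\sigma_w^2/\|\Sigma_x\|$, where $\Sigma_x$ is the state block of $\Sigma$.*

Both proofs are in Appendix A. The contraction argument follows the pattern of [12] and [8]. Using the nuclear norm keeps the constant free of $d$ in this undiscounted setting.

### B. A Network with an Amplifying Boundary

Fix an integer $r\ge3$, and let $M=3(8^r-4^r)$ and $N=M^2$. The agents form the torus $\mathbb Z_M^2$. Each has eight neighbors, so the graph distance is the $\ell_\infty$ distance.

The *level* of a site $j=(j_1,j_2)$ is $\ell(j)=2j_2-j_1\bmod M$. Both steps $\mathsf U=(1,1)$ and $\mathsf W=(-1,0)$ raise the level by one. Let $\omega$ be the word of length $M$ obtained by concatenating, for $l=1,\dots,r$,
$$8^{r-l}\ \text{ copies of the block }\ \mathsf U^{4^l}\mathsf W^{2\cdot4^l}.$$

There are two layers. A *cell* is a site together with a layer. Define a permutation $\pi$ of the $2N$ cells by $\pi j=j+\omega_{\ell(j)}$ in layer 1 and $\pi j=j+\mathsf W$ in layer 2. In each layer, an agent owns a scalar state $x_j$ and two scalar inputs $u_j,v_j$. With $e=(0,1)$ and a parameter $b\in(0,1]$, the dynamics are
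$$x_j(t+1)=6x_{\pi j}(t)+u_j(t)+b\,v_{j+e}(t)+w_j(t).\tag{4}$$
Each agent pays the sum of the squares of its six coordinates. Only neighbors interact, so the decay assumption of [1] holds with constants independent of $N$.

A gain is *cellular* if it has the form
$$u_j=p_jx_{\pi j},\qquad v_{j+e}=q_jx_{\pi j}.$$
Such a gain uses only neighbors. Its closed loop is $x_j(t+1)=L_jx_{\pi j}(t)+w_j(t)$, where $L_j=6+p_j+bq_j$. The initial controller $K_0$ has $p_j=0$ and $q_j=-6/b$, so $A+BK_0=0$.

The vectors $z_j=(x_{\pi j},u_j,v_{j+e})$ partition $z$. From now on, block diagonal refers to this partition, and $H_{i,j}$ is the $j$th block of $H_i$.

For $b=1$ we have $A^\top A=36I$ and $BB^\top=2I$. The Riccati solution is therefore $P_*I$ with $P_*=1+36P_*/(1+2P_*)$. The centralized optimum $K^*$ is cellular, with
$$P_*=\frac{37+\sqrt{1377}}4,\qquad L_*=\frac6{1+2P_*}\approx0.15767,\qquad p_*=q_*=-P_*L_*\approx-2.92116.\tag{5}$$

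Call $\kappa$ *admissible* if $3\le\kappa\le4^r$. This includes all $3\le\kappa\le N^{1/3}/3$ and implies $M\ge21\kappa$. The neighborhood of $i$ is the box $i+[-n,n]^2$, and its *top row* is $i+([-n,n]\times\{n\})$.

Choose $l$ with $4^{l-1}<n\le4^l$. In each block of scale $l$, mark the level at which $\mathsf U^n\mathsf W^{2n}$ begins. Agents on marked levels are *exposed*. There are $8^{r-l}\ge M/(24n^{3/2})$ marked levels, at least $3n$ apart, and each has one agent in every row. Hence
$$\text{at least }N/(24n^{3/2})\text{ agents are exposed, and their top rows are disjoint.}\tag{6}$$

*Remark 1.* For $j$ in the top row, the critic observes $u_j$ but not $v_{j+e}$. It therefore evaluates a system in which $u_j$ follows the new controller while $v_{j+e}$ still follows $K_0$. The apparent closed-loop gain is $p_j$ instead of $L_j$. The orbit of an exposed agent takes $n$ steps to reach the top row and then follows it for $2n$ steps. At $K^*$ the total apparent gain is $(p_*^2L_*)^n$, and $p_*^2L_*>1$. Layer 2 prevents the trace term in (3) from canceling this growth.

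### C. Exponential Growth of the Error

**Definition 1.** Fix $b,\sigma_w,\sigma_\eta$. Consider a sequence of networks (4), admissible radii $\kappa\to\infty$ and cellular gains. It is *regular with limit $(p,q)$* if $\max_j(|p_j-p|+|q_j-q|)\to0$ and, with $L=6+p+bq$,
$$|p|<6,\qquad|p|\ne1,\qquad|L|<1.$$
We put $\Lambda=p^2|L|$.

The next lemma says that the critic is accurate except for a fictitious price on the inputs $u_j$ in the top row. It is proved in Appendix C.

**Lemma 3.** *Along a regular sequence, every agent's population equation eventually has a unique solution. The matrices $\widehat H_i$ are block diagonal and, uniformly in $i,j$,*
$$\widehat H_{i,j}=H_{i,j}+\mu_{i,j}\operatorname{diag}(0,1,0)+O(e^{-cn}),$$
$$0\le\mu_{i,j}\le\big(\max(|L|,\Lambda)+o(1)\big)^{2n}.$$
*Here $\mu_{i,j}=0$ unless $j$ lies in the top row of $i$. If $\Lambda>1$ and $i$ is exposed, then $\max_j\mu_{i,j}\ge(\Lambda-o(1))^{2n}$, and at least $cn$ cells have $\mu_{i,j}\ge\Lambda^n$. The constant $c$ depends only on the limit and the fixed parameters.*

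This gives our main result on the critic, proved in Appendix D.

**Theorem 4.** *Consider the population critic of an exposed agent $i$ in the network (4), with data from $K_0$.*

*(a) Let $b=1$ and $K=K^*$, and fix any $\sigma_w,\sigma_\eta>0$. For all sufficiently large admissible $\kappa$,*
$$\|H_i-H_i^\kappa\|=O(0.025^\kappa),\qquad\|\widehat H_i-H_i\|=(p_*^2L_*)^{2\kappa+o(\kappa)}\ge1.8^\kappa.$$

*(b) For every $\nu_0>1$ there are $b,\sigma_w,\sigma_\eta$ and a constant, stabilizing cellular gain with $\nu<\nu_0$ such that, for all sufficiently large admissible $\kappa$,*
$$\|H_i-H_i^\kappa\|_*\le e^{-c\kappa},\qquad\|\widehat H_i-H_i\|_*\ge e^{c\kappa}.$$

Thus the threshold $1$ in Theorem 2 cannot be raised, even if an arbitrary constant factor is allowed.

One might hope that a well-chosen finite trajectory length restores exponential accuracy. For the estimate before projection, it does not (see Appendix E).

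**Theorem 5.** *In the setting of Theorem 4(a), let $X_T$ solve (1) with $T_c=T$. For all sufficiently large admissible $\kappa$ and every $T\ge d(d+1)$,*
$$\Pr\big(\|X_T-H_i^\kappa\|_F\ge c\,\kappa^{-2}\big)\ge\tfrac34.$$

*Remark 2.* These bounds concern the estimator of [1] and are not information-theoretic. On (4), the first $n-1$ iterates of $X\mapsto C_i+\Pi(F^\top XF)$ from zero are exact partial sums of $H_i=\sum_t(F^t)^\top C_iF^t$, because those sums are local. The error arises from solving for the fixed point.

## IV. FAILURE OF THE ACTOR-CRITIC ALGORITHM

An inaccurate critic at $K^*$ would be harmless if the algorithm never met such a gain. We now show that it does. The proof is in Appendix D.

**Theorem 6.** *Consider the network (4) with $b=1$, initial controller $K_0$ and any fixed $\sigma_w,\sigma_\eta>0$. There is $\alpha_0>0$ for which the following hold. Each part applies to all admissible $\kappa\ge\kappa_0$, where $\kappa_0$ is independent of $N$. In (a) and (b), $\kappa_0$ and the other constants may depend on $\alpha$.*

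*(a) Let $\alpha\in(0,\alpha_0]$. If (2) uses the exact $H_i^\kappa$ and $\Sigma_K$, then all iterates are stabilizing and*
$$\limsup_{k\to\infty}\|K_k-K^*\|=O(e^{-c\kappa}).$$

*(b) For all but countably many $\alpha\in(0,\alpha_0]$, there is an index $k$, independent of $N$ and $\kappa$, such that the population run reaches $K_k$ and $A+BK_k$ has spectral radius at least $e^{c\sqrt\kappa}$. For each such $N$ and $\kappa$, the $k$th iterate of Algorithm 3 of [1] is destabilizing with probability tending to one as $T_c,T_a\to\infty$.*

*(c) There is $\delta>0$ such that, for any positive step sizes with $\sum_k\alpha_k=\infty$, every infinite population run satisfies*
$$\limsup_{k\to\infty}\big(J(K_k)-J(K^*)\big)\ge\delta\sqrt N.$$
*Here $\delta$ and $\kappa_0$ do not depend on the step sizes.*

The network does not depend on $\kappa$ or $\alpha$. For large $N$, one network therefore defeats every radius from a constant to $N^{1/3}/3$, including the polylogarithmic radii suggested by [1, Corollary 4]. Part (a) attributes the failure to the learned critic. Part (c) shows that step sizes tuned to $N$ and $\kappa$ do not restore convergence.

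## V. CONCLUSIONS AND FUTURE WORK

Spatial decay of individual Q-functions does not guarantee that a local off-policy LSTDQ critic can learn them. With unlimited data, the truncation bound transfers to the critic when $\nu<1$, and it can fail exponentially arbitrarily close to that threshold. Collecting new exploratory data under the current controller ensures $\nu<1$.

We have not treated the boundary case $\nu=1$. Theorem 6(b) is asymptotic in the trajectory lengths, and the behavior of the full algorithm with polynomially many samples remains open. It would also be useful to know whether physical structure, such as that of the thermal model in [1], excludes amplification along the boundary.

## APPENDIX

### A. Proofs of Lemma 1 and Theorem 2

Since $z'=Fz+Gw$, every local $X$ satisfies
$$\mathbb E[\operatorname{tr}(\Phi X)\mid z]=z^\top(X-F^\top XF)z.$$
The population equation thus says that $z^\top Xz$ is the $L^2$ projection of $z^\top(C_i+F^\top XF)z$ onto the local quadratic forms.

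Given $z_{\mathcal I}$, the vector $z$ has mean $\Sigma Dz$ and covariance $\Gamma$. Hence
$$\mathbb E[z^\top Zz\mid z_{\mathcal I}]=z^\top D\Sigma Z\Sigma Dz+\operatorname{tr}(Z\Gamma).$$
For local $Y$, the Gaussian fourth-moment formula gives $\mathbb E[(z^\top Yz)(z^\top Dz)]=(d+2)\mathbb E[z^\top Yz]$. So the constant $1$ projects to $z^\top Dz/(d+2)$, and the projection is (3). As $C_i$ is local, Lemma 1 follows.

For $Z\succeq0$, both $\Pi(Z)$ and $F^\top ZF$ are positive semidefinite, and
$$\operatorname{tr}(\Pi(Z)\Sigma)=\operatorname{tr}(Z\Sigma D\Sigma)+\tfrac d{d+2}\operatorname{tr}(Z\Gamma)\le\operatorname{tr}(Z\Sigma),$$
$$\operatorname{tr}(F^\top ZF\Sigma)\le\nu^2\operatorname{tr}(Z\Sigma).$$
For general symmetric $Z$, split $\Sigma^{1/2}Z\Sigma^{1/2}$ into its positive and negative parts. This gives $\|\Pi(Z)\|_*\le\|Z\|_*$ and $\|F^\top ZF\|_*\le\nu^2\|Z\|_*$.

If $\nu<1$, the map in Lemma 1 is therefore a contraction preserving the positive semidefinite cone. Its fixed point $X$ is positive semidefinite, so $\widehat H_i=X$. With $E=H_i-H_i^\kappa$,
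$$X-H_i^\kappa=\Pi\big(F^\top(X-H_i^\kappa)F\big)+\Pi\big(E-F^\top EF\big).$$
Thus $\|X-H_i^\kappa\|_*\le\frac{1+\nu^2}{1-\nu^2}\|E\|_*$, and the triangle inequality gives the bound.

Finally, if $K=K_0$, then $F\Sigma F^\top=G(\Sigma_x-\sigma_w^2I)G^\top$ and $G\Sigma_xG^\top\preceq\Sigma$. This gives the stated bound on $\nu$. ∎

### B. Auxiliary lemmas: The true and the learned recursions

Fix an agent $i$, use coordinates centered at $i$, and suppress the index $i$. Put $\theta=(6,1,b)^\top$ and $g_j=(1,p_j,q_j)^\top$, so that $L_j=\theta^\top g_j$. The only nonzero blocks of $F$ are $F_{j,\pi j}=g_j\theta^\top$. If $X$ is block diagonal, then so is $F^\top XF$, with blocks $h_j\theta\theta^\top$, where
$$h_{\pi j}=g_j^\top X_jg_j.\tag{7}$$

Let $\mathcal B=[-n,n]^2$. Every cell has exactly one of the following types.

| Type | Condition |
|---|---|
| full | $j,\ \pi j,\ j+e\in\mathcal B$ |
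| top | $j\in\mathcal B$ and $j+e\notin\mathcal B$ |
| exit | $j,\ j+e\in\mathcal B$ and $\pi j\notin\mathcal B$ |
| entry | $j\notin\mathcal B$ and $j+e,\ \pi j\in\mathcal B$ |
| under | $j,\ \pi j\notin\mathcal B$ and $j+e\in\mathcal B$ |
| dead | $j,\ j+e\notin\mathcal B$ |

A *source* is a cell whose cost block $C_j$ is nonzero. There are at most six sources, all within distance one of $i$. For a source $j$, the cells $j,\pi j,\dots,\pi^{n-2}j$ are therefore full.

**Lemma 7.** *Suppose the gains are bounded and $|L_j|\le\rho<1$ for all $j$. Then $H_i$ is block diagonal, and its blocks at cells that are not full are $O(\rho^{2n})$. The sum of $\|H_{i,j}-H^\kappa_{i,j}\|$ over $j$ for fixed $i$, or over $i$ for fixed $j$, is $O(\rho^{2n})$.*

*Proof.* By (7), $H_j=C_j+h_j^*\theta\theta^\top$ with
$$h_j^*=\sum_{t\ge1}\ \sum_{j':\,\pi^tj'=j}g_{j'}^\top C_{j'}g_{j'}\prod_{l=1}^{t-1}L_{\pi^lj'}^2.\tag{8}$$
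Truncation changes only cells that are not full, and these receive only terms with $t\ge n-1$. Each agent has at most six sources, and each cell is a source for at most three agents. Summing the geometric series proves the claims. ∎

We turn to the data. Under $K_0$ with exploration,
$$u_j=\eta_j^u,\qquad v_{j+e}=-\tfrac6bx_{\pi j}+\eta^v_{j+e},\qquad\theta^\top z_j=\eta_j^u+b\eta^v_{j+e}.$$
The states are consequently independent, with variance $\sigma^2=\sigma_w^2+(1+b^2)\sigma_\eta^2$. At any fixed time the $z_j$ are independent with a common covariance $\Sigma_c$. Hence $\Sigma$, $D$ and $\Gamma$ are block diagonal. Define
$$\hat\theta_j=D_j\Sigma_c\theta,\qquad\gamma_j=\hat\theta_j^\top g_j,\qquad\xi_j=\theta^\top\Gamma_j\theta.$$
Then $\hat\theta_j^\top z_j$ and $\xi_j$ are the conditional mean and variance of $\theta^\top z_j$ given the observed coordinates.

**Lemma 8.** *Suppose $|p_j|\le6$ and $|L_j|\le1$. Then $D_j,\hat\theta_j,\gamma_j,\xi_j$ are $O(1)$, and:*

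1. *A full cell has $\hat\theta_j=\theta$, $\gamma_j=L_j$ and $\xi_j=0$.*
2. *A top cell has $\hat\theta_j=(0,1,0)^\top$, $\gamma_j=p_j$, $\xi_j=b^2\sigma_\eta^2$ and $g_j^\top D_jg_j\ge p_j^2/\sigma_\eta^2$.*
3. *An under cell has $|\gamma_j|\le13/37$, and a dead cell has $\hat\theta_j=0$.*
4. *Along an orbit of $\pi$, a run of non-dead cells has length at most $6n+7$. It consists, in order, of under cells, at most one entry cell, full cells, and finally either one exit cell or at most $2n+1$ top cells. Any of these parts may be empty.*

*Proof.* There are finitely many observation patterns, which gives boundedness. Item 1 is immediate.

In a top cell the critic sees $\eta_j^u$ and possibly $x_{\pi j}$. These are independent of each other and of $\eta_{j+e}^v$, which gives item 2. In a dead cell it sees at most $x_{\pi j}$, which is independent of $\theta^\top z_j$. In an under cell it sees only $v_{j+e}$, so
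$$|\gamma_j|=\frac{|bq_j|\,\sigma_\eta^2}{36\sigma^2/b^2+\sigma_\eta^2}\le\frac{|L_j-6-p_j|}{37}\le\frac{13}{37}.$$

Non-dead cells lie within distance $n+1$ of $i$, so they occupy at most $6n+7<M$ consecutive levels. This bounds the length of a run. The map $\pi$ never lowers the row. Hence an under cell is followed by an under, entry or dead cell. An entry or full cell is followed by a cell in $\mathcal B$. An exit cell is followed by a dead cell. A top cell is followed by a dead cell or by the top cell to its west. This proves item 4. ∎

### C. Proof of Lemma 3

*Step 1: Reduction to a scalar equation.* Put $\widehat F=F\Sigma D$. By Lemma 1, the population equation is
$$X=C+\widehat F^\top X\widehat F+\beta D,\qquad(d+2)\beta=\operatorname{tr}(F^\top XF\Gamma).\tag{9}$$
The nonzero blocks of $\widehat F^t$ have the form $g_j\gamma_{\pi j}\cdots\gamma_{\pi^{t-1}j}\hat\theta_{\pi^tj}^\top$. By Lemma 8, $\widehat F^t=0$ for $t>6n+7$.

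Let $\mathcal S(Z)=\sum_{t\ge0}(\widehat F^t)^\top Z\widehat F^t$. Every solution of (9) has the form $X=\mathcal S(C)+\beta\mathcal S(D)$, and so is block diagonal. Let $h,h^0,h^1$ be obtained from $X,\mathcal S(C),\mathcal S(D)$ by (7). Then $h=h^0+\beta h^1$, both $h^0$ and $h^1$ are nonnegative, and
$$h^0_{\pi j}=g_j^\top C_jg_j+\gamma_j^2h^0_j,\qquad h^1_{\pi j}=g_j^\top D_jg_j+\gamma_j^2h^1_j,\tag{10}$$
$$X_j=C_j+h_j\hat\theta_j\hat\theta_j^\top+\beta D_j,\qquad(d+2)\beta=\sum_jh_j\xi_j.\tag{11}$$
Put $m_0=\sum_jh_j^0\xi_j$ and $m_1=\sum_jh_j^1\xi_j$. If $m_1\ne d+2$, there is exactly one solution, given by
$$\beta=\frac{m_0}{d+2-m_1}.$$
Here $d=6(2n+1)^2$. Each of the sums has $O(n)$ nonzero terms, since a contributing cell is not full and lies within distance $n+2$ of $i$.

*Step 2: Bounds on $h^0$ and $h^1$.* Put $\lambda=|p|$ and $\lambda_+=\max(\lambda,1)$. Fix $\rho$ with $\max(|L|,13/37)<\rho<1$. Call $j$ *hot* if $\pi^{-1}j$ is a top cell. Hot cells are top or dead.

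Unroll (10) back to the preceding dead cell. If $j$ is not hot, Lemma 8 shows that all but at most two of the factors $|\gamma|$ encountered are at most $\rho$. Moreover, a path from a source to a cell that is not full contains at least $n-2$ factors from full cells. Therefore
$$h^0_j,\ h^1_j=O(1)\quad\text{if $j$ is not hot},\tag{12}$$
$$h_j^0\le(|L|+o(1))^{2n}\quad\text{if $j$ is neither hot nor full}.\tag{13}$$
The first top cell of a run satisfies both bounds, and a run has at most $2n+1$ top cells. For hot $j$ it follows that
$$h_j^0\le(|L|\lambda_+^2+o(1))^{2n},\qquad h_j^1\le(\lambda_++o(1))^{4n}.\tag{14}$$

*Step 3: The scalar $\beta$ is small.* If $\lambda<1$, then $h^1_j=O(1)$ for every cell. So $m_1=O(n)$, and $d+2-m_1\ge1$ for large $n$.

If $\lambda>1$, let $\mathcal T$ be the set of top cells of layer 2. They are $2n+1$ consecutive cells of an orbit, so (10) and Lemma 8 give
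$$m_1\ge m':=\sum_{j\in\mathcal T}h_j^1\xi_j\ge(\lambda-o(1))^{4n}.\tag{15}$$
In particular $m_1>d+2$ and $\beta\le0$.

In both cases the solution is unique, and (13)–(15) yield
$$|\beta|\le(|L|+o(1))^{2n}.\tag{16}$$

*Step 4: The form of the error.* At a full cell, $h_j^0$ consists of those terms of (8) whose paths use only full cells. These include all terms with $t\le n-1$. By (11), (12) and (16), $X_j=H_j+O(\rho^{2n})$.

At under, entry, exit and dead cells, both $X_j$ and $H_j$ are $O(\rho^{2n})$. At top cells, $H_j=O(\rho^{2n})$ and
$$X_j=h_j\operatorname{diag}(0,1,0)+O(\rho^{2n}).$$

Projection onto the positive semidefinite cone acts blockwise and is nonexpansive in the Frobenius norm. The claimed expansion follows with $\mu_j=\max(h_j,0)$ on top cells. The upper bound on $\mu_j$ follows from (12)–(14) and (16).

*Step 5: The lower bound.* Let $\Lambda>1$, so that $\lambda>1$ and $L\ne0$, and let $i$ be exposed. The layer-1 cell at $i$ has $h^0\ge1$, because its predecessor contains $x_i$. Its orbit passes through the $n$ full cells $(t,t)$, $0\le t<n$, and then follows the top row from $(n,n)$ to $(-n,n)$. The last of these cells shows that $m_0\ge(\Lambda-o(1))^{2n}$. Since $m_1\le(\lambda+o(1))^{4n}$, we obtain
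$$|\beta|\ge(|L|-o(1))^{2n}.$$

The orbits of the layer-2 sources stay in rows $0$ and $-1$, so $h^0=0$ on $\mathcal T$. By (11) and (15),
$$\sum_{j\notin\mathcal T}h_j\xi_j=(d+2)\beta-\beta m'=|\beta|(m'-d-2)\ge(\Lambda-o(1))^{2n}.$$
There are $O(n)$ nonzero terms and $0\le\xi_j=O(1)$. Hence some cell has $h_j\ge(\Lambda-o(1))^{2n}$.

By (12) and (16), any cell with $h_j\ge\Lambda^n$ is hot when $n$ is large. Its predecessor $j'$ is then a top cell, and $\beta\le0$ gives $h_j\le p_{j'}^2h_{j'}\le36h_{j'}$. Start at the cell just found and move backward $\lfloor n\ln\Lambda/(2\ln36)\rfloor$ steps. By induction, every cell reached is a top cell with $h\ge\Lambda^n$. The first has $h\ge(\Lambda-o(1))^{2n}$. They belong to one run and are therefore distinct. ∎

### D. Proofs of the main results: Theorems 4 and 6

We use the following observation. If a statement eventually holds along every sequence of admissible pairs $(r,\kappa)$ with $\kappa\to\infty$, then it holds for all admissible $\kappa\ge\kappa_0$, with $\kappa_0$ independent of $r$.

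**Proof of Theorem 4.** For (a), apply Lemma 7 with $\rho=L_*$ and Lemma 3 with the constant gain $K^*$. By (5), $L_*^2<0.025$ and $(p_*^2L_*)^2>1.8$.

For (b), take $b\le1/2$, $\sigma_w=1$, $\sigma_\eta=b$, and
$$p=1+b^2,\qquad q=-6/b-2b.$$
Then $L=1-b^2$ and $\Lambda=(1+b^2)(1-b^4)>1$. Lemmas 3 and 7 give both error bounds, since $\Sigma$ has the fixed block $\Sigma_c$.

The matrix $\Sigma^{-1/2}F\Sigma^{1/2}$ is a block permutation with identical rank-one blocks. Hence
$$\nu^2=(\theta^\top\Sigma_c\theta)(g^\top\Sigma_c^{-1}g)=(1+b^2)\Big(\frac{\sigma_\eta^2}{\sigma^2}+p^2+(q+6/b)^2\Big).$$
This is at most $(1+b^2)\big((1+b^2)^2+5b^2\big)$, which tends to $1$ as $b\to0$. ∎

**Proof of Theorem 6.**

*The actor on cellular gains.* For a stabilizing cellular gain, $\Sigma_K$ is diagonal with entries $s_j=\sigma_w^2+L_j^2s_{\pi j}$. By Step 1 of Appendix C, which uses no bound on the gains, $\widehat H$ is block diagonal. Hence (2) preserves cellular gains.

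The true matrix $\sum_iH_i$ has blocks $I+P_j\theta\theta^\top$, where $P_{\pi j}=\|g_j\|^2+L_j^2P_j$. The true gradient in cell $j$ is
$$\nabla_j=2s_{\pi j}\,(p_j+P_jL_j,\ q_j+P_jL_j).$$
We measure cellular gains in the norm $\max_j\|(p_j,q_j)\|$, which equals $\|K\|$. On bounded sets with $\max_j|L_j|\le\rho<1$, the geometric series for $s_j$ and $P_j$ show that $\nabla$ and its first two derivatives are bounded independently of $N$.

Only $O(n^2)$ agents have $\widehat H_{i,j}\ne H^\kappa_{i,j}$ for a given cell $j$. Along a regular sequence, Lemmas 3 and 7 therefore show that the population update is
$$\frac{(\Delta p_j,\Delta q_j)}\alpha=-\nabla_j-2s_{\pi j}\bar\mu_j\,(p_j,0)+o(1),\qquad\bar\mu_j=\sum_i\mu_{i,j}\ge0.\tag{17}$$
If $\Lambda<1$, then $\bar\mu_j=o(1)$ uniformly.

*Exact gradient descent.* For constant gains, $\nabla_j$ is the gradient of $\sigma_w^2P$, where
$$P=\frac{1+p^2+q^2}{1-L^2},\qquad s=\frac{\sigma_w^2}{1-L^2},\qquad L=6+p+q.$$
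On the strip $|L|<1$, the function $P$ is smooth and has compact sublevel sets. A critical point satisfies $p=q=-PL$, which forces (5).

We can therefore choose $\alpha_0$ so that, for $\alpha\le\alpha_0$, gradient descent from $(0,-6)$ stays in its initial sublevel set and converges to $(p_*,q_*)$. We also require $2\alpha_0s(1+2P)<1$ on that set. Denote the iterates by $(p^{(k)},q^{(k)})$, with closed-loop gains $L^{(k)}$. One step acts as
$$L\mapsto\big(1-2\alpha s(1+2P)\big)L+12\alpha s,\qquad p-q\mapsto(1-2\alpha s)(p-q).$$
Initially $L=0$ and $p-q=6$. Since $2p=L-6+(p-q)$, we get
$$L^{(k)}>0\ \ (k\ge1),\qquad-3\le p^{(k)}<\tfrac12\ \ (k\ge0).\tag{18}$$

*Part (a).* At $K^*$ we have $p_j+P_jL_j=q_j+P_jL_j=0$. Differentiating the recursion for $P_j$ there gives $dP_{\pi j}=L_*^2\,dP_j$, so $dP=0$. The Jacobian of $\nabla$ at $K^*$ is thus block diagonal, with symmetric blocks whose eigenvalues are $2s$ and $2s(1+2P_*)$.

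It follows that the exact gradient step is a contraction on a ball of stabilizing cellular gains about $K^*$, with radius and rate independent of $N$. The exact iterates enter the ball of half that radius after a fixed number of steps. By Lemma 7, truncation perturbs each step by $O(e^{-c\kappa})$. For large $\kappa$, the perturbed iterates therefore follow the exact ones into the ball and remain there. Contraction gives the stated limit superior.

*Part (b).* Let $\Lambda_k=(p^{(k)})^2L^{(k)}$. Both $p^{(k)}$ and $\Lambda_k$ are rational functions of $\alpha$ that vanish at $\alpha=0$. Hence only countably many $\alpha$ satisfy $|p^{(k)}|=1$ or $\Lambda_k=1$ for some $k$. Exclude them. Since $\Lambda_k\to p_*^2L_*>1$, there is a first index $k_*$ with $\Lambda_{k_*}>1$.

Take any admissible sequence with $\kappa\to\infty$. By (17) and induction, for each $k\le k_*$ the population iterates $K_k$ eventually exist and form a regular sequence with limit $(p^{(k)},q^{(k)})$.

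By (18), $p^{(k_*)}<-1$. The fictitious term in (17) therefore increases every $p_j$, and the closed-loop gains of $K_{k_*+1}$ satisfy
$$L_j\ge L^{(k_*+1)}-o(1)+2\alpha\sigma_w^2\bar\mu_j.$$
All $2N$ gains are thus at least $L^{(k_*+1)}/2>0$. By Lemma 3 and (6), at least $cN/\sqrt n$ of them are at least $2\alpha\sigma_w^2\Lambda_{k_*}^n$. The closed-loop matrix is a weighted permutation, so
$$\frac1{2N}\ln\big|\det(A+BK_{k_*+1})\big|=\frac1{2N}\sum_j\ln L_j\ge c\sqrt n-O(1).$$
The left side is at most the logarithm of the spectral radius. This proves the first assertion with $k=k_*+1$.

Now fix $N$ and $\kappa$. The coefficients of (1) are polynomials in $K$ and in empirical moments that converge almost surely. At the population iterates $K_0,\dots,K_{k_*}$ the limiting systems are nonsingular. Also $\widehat\Sigma_K\to\Sigma_K$ in probability, uniformly for $K$ near any stabilizing gain. By continuity and induction, the sampled iterates up to index $k_*+1$ converge in probability to the population iterates. Continuity of the spectral radius gives the second assertion.

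*Part (c).* We claim that there are $\varepsilon>0$ and $\kappa_0$ such that
$$\sum_j\Delta p_j\ge\alpha$$
for every $\alpha>0$, every admissible $\kappa\ge\kappa_0$ and every cellular $K$ with $\|K-K^*\|\le\varepsilon$. The ratio $\Delta p_j/\alpha$ does not depend on $\alpha$. If the claim failed, it would fail along a regular sequence with limit $(p_*,q_*)$. But (17), Lemma 3 and (6) give, along that sequence,
$$\frac1\alpha\sum_j\Delta p_j\ge N\big(c\,n^{-1/2}(p_*^2L_*)^n-O(1)\big)\to\infty.$$
This proves the claim. Since $\sum_k\alpha_k=\infty$, an infinite run must have $\|K_k-K^*\|>\varepsilon$ infinitely often.

The network and the population update commute with translation by $(2,1)$, which acts transitively on each level. A deviation in one cell therefore occurs in at least $M$ cells. The standard LQR completion of squares gives
$$J(K)-J(K^*)=\operatorname{tr}\big((K-K^*)^\top(I+P_*B^\top B)(K-K^*)\Sigma_K\big)\ge\sigma_w^2\|K-K^*\|_F^2.$$
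So the gap is at least $\sigma_w^2\varepsilon^2\sqrt N$ infinitely often. ∎

### E. Proof of Theorem 5

For small $T$ we adapt the idea of weak instruments [13]. We use the Carbery–Wright inequality [14]: there is an absolute constant $c_0$ such that every nonzero polynomial $f$ of degree at most four in independent standard Gaussians satisfies
$$\Pr\big(|f|\le\epsilon(\mathbb Ef^2)^{1/2}\big)\le c_0\,\epsilon^{1/4}\qquad(\epsilon>0).$$

Write (1) as $\mathcal A_TX=R_T$ and its expectation as $\mathcal AX=R$, with solution $X_\infty$. Put $\lambda=|p_*|$. The pair $(z_t,z_t')$ depends only on the noises at times $t-1$ and $t$. Summands whose times differ by more than one are therefore independent.

The operator $\mathcal A_T$ is almost surely invertible. Indeed, its determinant is a polynomial in the trajectory, which has a density. To see that the polynomial is nonzero, set $x(T+1)=0$ and $z_t=0$ for even $t$. At the at least $d(d+1)/2$ odd times, use large multiples of vectors whose local outer products span the local matrices. The leading part of $\mathcal A_T$ is then positive definite.

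*Case 1: $T\le\lambda^{8n}$.* Consider the layer-2 cells $j_l=(n+1-l,n)$ for $0\le l\le2n+1$. The cell $j_0$ is dead, with its state observed, and the others are top cells. Let $a_l=g^\top D_{j_l}z_{j_l}$, and let $\bar g_l$ be the observed part of $g$ placed in cell $j_l$. The $a_l$ are independent centered Gaussians with variances bounded above and below.

On the observed coordinates, $\mathbb E[a_lz]=\bar g_l$. Likewise $\mathbb E[a_0z']=0$, and $\mathbb E[a_lz']=p_*\bar g_{l-1}$ for $l\ge1$. Put $V_l=\bar g_l\bar g_{l+1}^\top+\bar g_{l+1}\bar g_l^\top$ and $V_{-1}=0$. The Gaussian fourth-moment formula gives $\mathbb E[a_la_{l+1}\Phi]=V_l-\lambda^2V_{l-1}$. By telescoping, the local quadratic form
$$y=\sum_{l=0}^{2n}\lambda^{-2l}a_la_{l+1}\qquad\text{satisfies}\qquad\mathbb E[y\Phi]=\lambda^{-4n}V_{2n}.$$
Also $\mathbb Ey^2\ge c$ and $\mathbb Ey^4=O(1)$.

Let $\delta_t=z_t^\top C_iz_t-\operatorname{tr}(\Phi_tH_i^\kappa)$. Testing (1) against $y$ gives
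$$\Big\|\frac1T\sum_ty_t\Phi_t\Big\|_F\,\|X_T-H_i^\kappa\|_F\ge\frac1T\Big|\sum_ty_t\delta_t\Big|.\tag{19}$$
The first factor has second moment $O(\lambda^{-8n}+d^2/T)=O(d^2/T)$. It is therefore $O(d/\sqrt T)$ with probability at least $7/8$.

To bound $f=\sum_ty_t\delta_t$ from below, condition on all noises except agent $i$'s layer-1 process noises $w_i(1),\dots,w_i(T)$. The $y_t$ are then fixed, and $f$ is a polynomial of degree at most two. The variable $w_i(t)$ enters only $z_t'$ and $z_{t+1}$, in the full cell $j=\pi^{-1}i$. It enters them in the directions $g$ and $g^0=(1,0,-6)^\top$, respectively.

The coefficient of $w_i(t)^2$ in $\delta_t$ is $g^\top H_jg\ge1$. Its coefficient in $\delta_{t+1}$ is $-h_j^*(\theta^\top g^0)^2=0$. The conditional variance of $f$ is thus at least $2\sigma_w^4\sum_ty_t^2$, and so $\mathbb Ef^2\ge cT$.

By the Carbery–Wright inequality, $|f|\ge c\sqrt T$ with probability at least $7/8$. Together with (19), this gives $\|X_T-H_i^\kappa\|_F\ge c/d$ with probability at least $3/4$. Finally, $d\le24\kappa^2$.

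*Case 2: $T>\lambda^{8n}$.* The operator $\mathcal A$ is $X\mapsto X-\Pi(F^\top XF)$ followed by the Gram operator of the local quadratic forms. The latter is at least $2\lambda_{\min}(\Sigma_c)^2$ times the identity. As in (9), the equation $X-\Pi(F^\top XF)=Z$ has the solution
$$X=\mathcal S(Z)+\frac{\operatorname{tr}(F^\top\mathcal S(Z)F\Gamma)}{d+2-m_1}\,\mathcal S(D).$$
For the constant gain $K^*$, Lemma 8 and (10) give $\|\mathcal S\|=O(n\lambda^{4n})$ and $m_1\ge c\lambda^{4n}$. Hence $\|\mathcal A^{-1}\|\le n^{O(1)}\lambda^{4n}$.

By Chebyshev's inequality, with probability at least $3/4$,
$$\|\mathcal A_T-\mathcal A\|+\|R_T-R\|_F\le n^{O(1)}T^{-1/2}.$$
On this event, the identity $\mathcal A(X_T-X_\infty)=(\mathcal A-\mathcal A_T)X_T+R_T-R$ yields
$$\|X_\infty\|_F\le n^{O(1)}\big(1+\|X_T\|_F\big).$$
By Theorem 4(a), $\|X_\infty\|_F$ is exponentially large, since projection does not increase the norm and $\|H_i\|_F=O(1)$. Hence $\|X_T-H_i^\kappa\|_F$ is exponentially large as well. ∎
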